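# One Summary for All Convex Lipschitz Charges

Claude

*Autonomous unpublished manuscript*

*The price of compressing a chain before the query is known*

## 1. From one floor to many criteria

Landers [1] compresses a chain of road edges by grouping their costs and storing each group's size and mean. The summary must serve every floor that a later query might impose. Sorting the costs leads to the smallest consecutive grouping for a given tolerance.

A road edge usually has several costs, such as time, toll and energy, and cost vectors have no useful sorted order. We ask how much larger a summary must be because the query is unknown, and whether a nearly smallest one can still be found.

**Charges and summaries.** A chain has $h$ edges. Edge $i$ has a cost vector $x_i\in\mathbb R^d$ and a weight $m_i>0$, with $\sum_i m_i=1$. Fix a norm, and let $D>0$ be the diameter of the cost vectors. A *charge* is a convex, 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Under the maximum norm, one example is the floored preference $\max(\langle\alpha,x\rangle,k)$ with $\|\alpha\|_1\le1$.

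A *group* is a nonnegative function $\psi$ on the edges. Its size and mean are

$$|\psi|=\sum_i m_i\psi(i),\qquad \mu(\psi)=\frac1{|\psi|}\sum_i m_i\psi(i)x_i.$$

Groups of size zero are ignored. A *summary* consists of groups with $\sum_j\psi_j=1$, so groups may share an edge. The exact and summary costs are

$$C(f)=\sum_i m_if(x_i),\qquad \widehat C(f)=\sum_j|\psi_j|\,f(\mu(\psi_j)).$$

The *uniform error* of a summary is the supremum of $C(f)-\widehat C(f)$ over all charges. For $d=1$ and equal weights, this is $2/h$ times the largest floor error in [1].

We compare the error of summaries adapted to a known charge with that of one summary chosen in advance:

$$A(r)=\sup_f\ \inf_{\le r\text{ groups}}\big(C(f)-\widehat C(f)\big),\qquad U(N)=\inf_{\le N\text{ groups}}\ \sup_f\big(C(f)-\widehat C(f)\big).$$

**Results.** Clearly $A(r)\le U(r)$. In the other direction, fix a small $\gamma>0$ and ask for

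$$U(N)\le c\,A(r)+\gamma D. \tag{1}$$

- For each fixed integer $q\ge1$, factor $c=2q$ is reached with $N=O(r^{1+1/q})$. The bound is independent of the dimension, the norm and the chain length.
- When the dimension is unrestricted and $\gamma$ is small enough, no function of $r$ reaches a factor below two. The best exponent of $r$ is exactly two for $2\le c<3$, and it is $1+\Theta(1/c)$ for all $c\ge2$.
- In dimension $d$, any fixed factor above two is reached with $O(dr\log^2(1/\gamma))$ groups.

Both upper bounds have randomized polynomial-time constructions. All algorithmic statements assume rational data and the $\ell_1$ or $\ell_\infty$ norm.

These statements also describe data compression for decisions. Let $m_i$ be the probability of an observation and $x_i$ the resulting posterior. A summary is then a randomized quantizer, a charge is the value function of a decision problem, and the error is the payoff lost. Allowing a constant factor $c\ge2$ in loss and a small additive term, not knowing the task multiplies the number of bits by $1+\Theta(1/c)$ in the worst case.

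## 2. What do adapted summaries have in common?

The error of a summary is the sum of its group errors

$$J(\psi,f)=\sum_i m_i\psi(i)f(x_i)-|\psi|f(\mu(\psi))=\min_{\ell\le f}\sum_i m_i\psi(i)(f-\ell)(x_i). \tag{2}$$

The minimum runs over affine functions and is attained by a tangent at the mean. Thus $J$ is linear in $f$, and it is homogeneous and nondecreasing in $\psi$. Also $0\le J(\psi,f)\le D|\psi|$. Errors are unchanged by translating the data or adding a constant to $f$. In the upper-bound proofs we therefore assume $\|x_i\|\le D$ and $f(0)=0$.

**Whole edges.** Sharing edges does not help for a known charge. Take the tangents $\ell_j$ from (2), and give each edge entirely to a group maximizing $\ell_j(x_i)$. The error cannot increase, so $A(r)$ can be defined using ordinary partitions.

For uniform error, forbidding shared edges costs at most a factor $d+2$ in size. The summaries with $N$ prescribed sizes and means form a polytope with $h+(d+1)N$ equality constraints. At a vertex, at most $(d+1)N$ edges are shared. Moving each of these into its own group cannot increase any error, by (2).

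**A convex program.** Let $P$ be a stochastic matrix on the edges with $mP=m$. Write $y=Px$, meaning $y_a=\sum_iP_{ai}x_i$. The groups $\phi_a(i)=m_aP_{ai}/m_i$ form a summary with sizes $m_a$ and means $y_a$. Hence every charge satisfies

$$\sum_aJ(\phi_a,f)=\sum_a m_a\big(f(x_a)-f(y_a)\big)\le\sum_a m_a\|x_a-y_a\|. \tag{3}$$

Let $\Lambda$ be the minimum of the right side over such $P$ and numbers $z_a$ with

$$\phi_a(i)\le z_a\quad\text{for all }a,i,\qquad \sum_a z_a=r. \tag{4}$$

For the $\ell_1$ and $\ell_\infty$ norms, this is a linear program of polynomial size.

**Lemma 1 (One matrix for all charges).** *The optimum satisfies $\Lambda\le A(r)$.*

> If every charge has a good small summary, then the cost vectors are close to averages of one another.

*Proof.* There are finitely many partitions into at most $r$ parts. Their errors are linear in $f$, and the charges form a convex set. The minimax theorem gives a random partition whose expected error is at most $A(r)$ for every charge.

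For a nonempty set $G$ of edges, let $\omega_G$ be the probability that it is a part. Let $m(G)$ and $\mu_G$ be its size and mean, and put $\nu_G=\omega_Gm(G)$. Then

$$\sum_{G\ni i}\omega_G=1,\qquad \sum_G\omega_G\le r,\qquad C(f)-\sum_G\nu_Gf(\mu_G)\le A(r).$$

We claim that some coupling $\kappa$ of $m$ and $\nu$ satisfies

$$\sum_a\Big\|\sum_G\kappa_{aG}(x_a-\mu_G)\Big\|\le A(r). \tag{5}$$

By minimax again, it suffices to fix vectors $b_a$ in the dual unit ball and bound $\min_\kappa\sum_{a,G}\kappa_{aG}\langle b_a,x_a-\mu_G\rangle$. Transportation duality expresses this minimum as

$$\sum_a m_a(\langle b_a,x_a\rangle-\alpha_a)-\sum_G\nu_G\beta_G,$$

for some numbers with $\alpha_a+\beta_G\ge\langle b_a,\mu_G\rangle$. The charge $f(x)=\max_a(\langle b_a,x\rangle-\alpha_a)$ has $f(\mu_G)\le\beta_G$. The displayed value is therefore at most $C(f)-\sum_G\nu_Gf(\mu_G)\le A(r)$, proving (5).

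Now set

$$P_{ai}=\sum_{G\ni i}\frac{\kappa_{aG}\,m_i}{m_a\,m(G)},\qquad z_a=\sum_G\frac{\kappa_{aG}}{m(G)}.$$

Then $P$ is stochastic, $mP=m$, and $\phi_a\le z_a$. The $z_a$ sum to $\sum_G\omega_G\le r$, and can be increased to meet (4). The objective equals the left side of (5). □

## 3. Sample a summary whose size ignores the dimension

**Theorem 2 (Size against error in every normed space).** *Let $q\ge1$ and $1\le r\le h$ be integers, and let $0<\gamma\le1$. There is a summary with*

$$O\big((q/\gamma)^{20}\,r^{1+1/q}\big)\text{ groups and uniform error at most }2q\,A(r)+\gamma D.$$

*The implied constant is absolute. For rational data and the $\ell_1$ or $\ell_\infty$ norm, the summary can be found in expected time polynomial in the input size, $q$ and $1/\gamma$.*

> Randomly chosen rows of one matrix serve all charges at once.

Take an optimal $P$, and write $p_s(a,k)=(P^s)_{ak}/m_k$.

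Construction: sampled rows

```
01 Solve the convex program for P.
02 Draw a_1, ..., a_N independently from m.
03 Put tau_j(i) = p_1(a_j, i) / N and sigma = tau_1 + ... + tau_N.
04 Store the groups tau_j / max(1, sigma).
05 Store one further group, max(0, 1 - sigma).
```

Each $\tau_j$ has size $1/N$ and mean $y_{a_j}$. By (2), the output satisfies

$$C(f)-\widehat C(f)\le\sum_jJ(\tau_j,f)+D\sum_i m_i|\sigma(i)-1|. \tag{6}$$

Each $\sigma(i)$ has expectation one. A variance calculation gives

$$\mathbb E\sum_i m_i|\sigma(i)-1|\le\sqrt{V/N},\qquad V=\sum_{a,i}m_am_i\,p_1(a,i)^2. \tag{7}$$

So far only $mP=m$ has been used. Constraint (4) adds $V=\sum_{a,i}P_{ai}\phi_a(i)\le r$.

**When does sampling lose accuracy?** We will replace one step of the Markov chain $P$ by its sampled version. This is harmless unless the endpoints of a walk nearly identify the sampled state. For a threshold $R$, call $(i,a,k)$ *$s$-heavy* if

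$$p_1(i,a)\,p_s(a,k)>R\,p_{s+1}(i,k).$$

Let $\dots,X_{-1},X_0$ be the stationary chain with transition matrix $P$ and marginal $m$. Let $B_s$ be the event that $(X_{-s-1},X_{-s},X_0)$ is $s$-heavy.

**Lemma 3 (Few heavy steps).** *Let $S\ge1$ be an integer, $M\ge1$, and $R=M^4r^{1+1/q}$. With probability at least $1-4S^2/M$, at most $q-1$ of the events $B_1,\dots,B_S$ occur.*

*Proof.* Put $Z_s=p_s(X_{-s},X_0)$ and $W_s=p_1(X_{-s-1},X_{-s})$. These are almost surely positive, and $W_0=Z_1$. We have $\mathbb EW_s=V\le r$ and $\mathbb E(1/Z_s)\le1$. For $s<s'$, cancellation of $p_s$ gives

$$\mathbb E(Z_{s'}/Z_s)\le\sum_{i,a,k}m_i(P^{s'-s})_{ia}(P^{s'})_{ik}=1.$$

Consider the conditions

$$W_s\le Mr\ \ (0\le s\le S),\qquad Z_{s'}\le MZ_s\ \ (1\le s<s'\le S+1),\qquad Z_s\ge 1/M\ \ (2\le s\le S+1).$$

There are at most $4S^2$ of them. Each fails with probability at most $1/M$, by Markov's inequality.

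Suppose all hold. Then $B_s$ implies $Z_{s+1}<(Mr/R)Z_s$. If this happens at $s_1<\dots<s_q$, then

$$\frac1M\le Z_{s_q+1}<M^2r\cdot M^{q-1}\Big(\frac{Mr}R\Big)^q=M^{1-2q}\le\frac1M,$$

a contradiction. □

*Proof of Theorem 2.* Define the sampled matrix and its row sums by

$$\widehat P_{ia}=\frac{p_1(i,a)}N\,|\{j:a_j=a\}|,\qquad \sigma'(i)=\sum_a\widehat P_{ia}.$$

Then $\mathbb E\widehat P=P$, and (7) also holds for $\sigma'$.

Let $b_i$ be a subgradient of $f$ at $x_i$. Multiply $f(y_a)\ge f(x_i)+\langle b_i,y_a-x_i\rangle$ by $m_i\widehat P_{ia}$ and sum. Since $\sum_im_ip_1(i,a)=1$, we obtain

$$\frac1N\sum_jf(y_{a_j})\ge C(f)-\sum_im_i\|(\widehat Py)_i-x_i\|-2D\sum_im_i|\sigma'(i)-1|.$$

Also $\sum_jJ(\tau_j,f)=\sum_im_i\sigma(i)f(x_i)-\frac1N\sum_jf(y_{a_j})$. By (6), the uniform error is therefore at most

$$\Gamma=\sum_im_i\|(\widehat Py)_i-x_i\|+2D\sum_im_i\big(|\sigma(i)-1|+|\sigma'(i)-1|\big).$$

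This quantity does not involve $f$. Its second term has expectation at most $4D\sqrt{r/N}$.

For the first term, put $v=x-Px$ and $H=\widehat P-P$. Then $\|v_a\|\le D$ and $\sum_am_a\|v_a\|=\Lambda$. For any $L\ge1$, telescoping gives

$$\widehat Py-x=-(v+Pv)+\sum_{s=1}^{L-1}HP^sv+HP^Lx. \tag{8}$$

By stationarity, $v+Pv$ contributes at most $2\Lambda$.

The entry $(\widehat PP^s)_{ik}$ is an average of the independent variables $m_kp_1(i,a_j)p_s(a_j,k)$. Separate the heavy triples from the others. The nonheavy part of each variable is at most $R(P^{s+1})_{ik}$ and has mean at most $(P^{s+1})_{ik}$. The heavy part has expected absolute deviation at most twice its mean. Thus

$$\mathbb E|(HP^s)_{ik}|\le\sqrt{R/N}\,(P^{s+1})_{ik}+2\sum_{a:\ (i,a,k)\ s\text{-heavy}}P_{ia}(P^s)_{ak}.$$

Consequently, for fixed vectors $u_k$ of norm at most $D$,

$$\mathbb E\sum_im_i\|(HP^su)_i\|\le D\sqrt{R/N}+2\,\mathbb E\big[\mathbf 1_{B_s}\|u_{X_0}\|\big]. \tag{9}$$

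Write $\rho=4S^2/M$. Lemma 3 gives

$$\sum_{s\le S}\mathbb E\big[\mathbf 1_{B_s}\|v_{X_0}\|\big]\le(q-1)\Lambda+SD\rho.$$

It also gives $\sum_{s\le S}\Pr(B_s)\le q+S\rho$, so some $L\le S$ has $\Pr(B_L)\le q/S+\rho$. Use this $L$ in (8), and apply (9) to each term containing $H$. Since $r\le R$,

$$\mathbb E\,\Gamma\le2q\Lambda+D\Big(\frac{2q}S+4S\rho+5S\sqrt{R/N}\Big).$$

Choose $S=\lceil8q/\gamma\rceil$, $M=64S^3/\gamma$ and $N=\lceil400S^2R/\gamma^2\rceil$. Each term in parentheses is then at most $\gamma/4$, and $N$ has the stated order.

Since $\Lambda\le D$, Markov's inequality shows that $\Gamma\le2q\Lambda+\gamma D$ with probability at least $\gamma/(12q)$. We can compute $\Gamma$ and resample until this holds. Lemma 1 completes the proof. □

## 4. A chain that needs many groups

The superlinear size in Theorem 2 is necessary. The example records where a short random walk spends its time.

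**Theorem 4 (Lower bound).** *Fix an integer $t\ge2$ and $0<\delta<1$. For every sufficiently large power of two $h$, there is a chain of $h$ equally weighted edges with nonnegative costs in $\mathbb R^h$ such that, in the norm $\frac12\|\cdot\|_1$,*

$$D\le t,\qquad A(r)\le1+\delta\ \text{ for some }r=O\big(h^{(t-2)/(t-1)}\big),$$

$$U(N)\ge t-\delta\quad\text{whenever }N\le c_0\,h/(\log h)^{t-1}.$$

*The constant $c_0>0$ and the implied constant depend only on $t$ and $\delta$.*

> Every charge has a small accurate summary, yet any summary chosen in advance that compresses substantially is almost as bad as a single group.

*Proof.* Index the edges by $\mathbb F_2^n$, where $h=2^n$. Put

$$K=\big\lfloor(\delta h/2t^2)^{1/(t-1)}\big\rfloor,\qquad \beta=2\ln(8h),\qquad \lambda=\sqrt{\beta/K}.$$

Draw $K$ independent uniform elements of $\mathbb F_2^n$. Let $P$ be the symmetric transition matrix that adds a uniformly chosen member of this list.

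Each nontrivial eigenvalue is an average of $K$ independent signs. By Hoeffding's inequality, all have absolute value at most $\lambda$ with probability at least $3/4$. Moreover, $\mathbb E\sum_{a,k}P_{ak}^2\le h/K+1\le2h/K$. We can therefore fix a list with this eigenvalue bound and with $\sum_{a,k}P_{ak}^2\le4h/K$.

Let $x_a$ be row $a$ of $I+P+\dots+P^{t-1}$. Its coordinates are nonnegative and sum to $t$, so $D\le t$.

**A known charge.** The vector $x_a-(Px)_a$ is row $a$ of $I-P^t$, and has norm at most one. Fix $f$, and apply the sampling construction to this $P$ with $r-1$ samples. By (3),

$$\mathbb E\sum_jJ(\tau_j,f)=\sum_aJ(\phi_a,f)\le1.$$

Here $V\le4h/K$. Equations (6) and (7) give expected error at most $1+\delta$ for $r=1+\lceil4t^2h/(K\delta^2)\rceil$. This proves the bound on $A(r)$.

**A mixing inequality.** For nonnegative vectors $u,w\in\mathbb R^h$ and $s\ge0$, we claim that

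$$\sum_{a,k}(P^s)_{ak}\min(1,u_aw_k)\le\frac{\|u\|_1\|w\|_1}h+\lambda^s\sqrt{\|u\|_1\|w\|_1}. \tag{10}$$

Split $P^s$ into the constant matrix with entries $1/h$ and a remainder of spectral norm at most $\lambda^s$. The constant matrix gives the first term. For the remainder, write

$$\min(1,u_aw_k)=\int_0^\infty\mathbf 1[z\le u_a]\cdot w_k\mathbf 1[zw_k\le1]\,dz.$$

The squares of the two factors integrate to $u_a$ and $w_k$. Apply the spectral bound for each $z$, then Cauchy–Schwarz to the integral. This proves (10).

**An unknown charge.** Take any summary with means $\mu_1,\dots,\mu_N$. Let $f$ be the distance to their convex hull, so that $\widehat C(f)=0$. Write the point of the hull nearest to $x_a$ as a convex combination $\sum_j\alpha_{aj}\mu_j$. Both points are nonnegative with coordinate sum $t$. Hence

$$t-f(x_a)=\sum_k\min\Big(x_{ak},\sum_j\alpha_{aj}\mu_{jk}\Big)\le\sum_{s<t}\sum_{j,k}\min\big((P^s)_{ak},\alpha_{aj}\mu_{jk}\big).$$

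Every nonzero entry of $P^s$ is at least $K^{-s}$. The last minimum is therefore at most $(P^s)_{ak}\min(1,K^s\alpha_{aj}\mu_{jk})$.

Apply (10) with $u_a=K^s\alpha_{aj}$ and $w=\mu_j$. The products $\|u\|_1\|w\|_1$ sum over $j$ to $K^sth$. Averaging over $a$ and using Cauchy–Schwarz over $j$ gives

$$t-C(f)\le\frac{t^2K^{t-1}}h+t\sqrt{\frac{t\beta^{t-1}N}h}.$$

The first term is at most $\delta/2$. So is the second when $N\le\delta^2h/(4t^3\beta^{t-1})$. □

**The resulting exponent.** Call $\vartheta$ *sufficient for factor $c$* if, for each $\gamma>0$, inequality (1) holds with $N=O(r^\vartheta)$. The implied constant may depend on $c$, $\vartheta$ and $\gamma$, but not on the chain, dimension or norm. Let $\vartheta(c)$ be the infimum of the sufficient exponents.

**Corollary 5 (The price of an unknown charge).** *For $c<2$, no exponent is sufficient. For $c\ge2$,*

$$1+\frac1{\lfloor c\rfloor-1}\le\vartheta(c)\le1+\frac1{\lfloor c/2\rfloor}.$$

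*In particular, $\vartheta(c)=2$ for $2\le c<3$.*

*Proof.* The upper bound is Theorem 2 with $q=\lfloor c/2\rfloor$. For the lower bound, take $t=\max(2,\lfloor c\rfloor+1)$. Choose $\delta$ and $\gamma$ so that $c(1+\delta)+\gamma t<t-\delta$. On the chains of Theorem 4, inequality (1) then forces $N>c_0h/(\log h)^{t-1}$.

If $t=2$, then $r$ stays bounded as $h$ grows, so no function of $r$ suffices. Otherwise a sufficient exponent is at least $(t-1)/(t-2)$. □

## 5. Approach the fewest groups when criteria are few

The preceding example has many coordinates. In small dimension, another rounding of the same program gives nearly linear size at any factor above two.

**Theorem 6 (Nearly linear size).** *Let $1\le r\le h$, $0<\eta\le1$ and $0<\gamma\le1/2$. For any norm on $\mathbb R^d$, there is a summary with*

$$O\big(\eta^{-4}\,d\,r\log^2(1/\gamma)\big)\text{ groups and uniform error at most }(2+\eta)A(r)+\gamma D.$$

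*For rational data and the $\ell_1$ or $\ell_\infty$ norm, it can be found with probability at least $2/3$ in time polynomial in the input size, $1/\eta$ and $\log(1/\gamma)$.*

> Discard a few troublesome groups, then use later rounds to cover the edges they leave behind.

*Proof.* We may assume $\eta\le1/56$, since both parameters will be rescaled at the end. Put $\varepsilon=A(r)+3\gamma D$.

**A finite set of test charges.** Choose a $\gamma$-net of at most $(3/\gamma)^d$ points in the dual unit ball. Let $\mathcal N$ contain all maxima of $r$ affine functions with slopes in this net and intercepts in $\gamma D\mathbb Z\cap[-3D,0]$. Then $\log|\mathcal N|=O(dr\log(1/\gamma))$.

Given $f$, take its tangents at the means of its best partition into at most $r$ parts. Their intercepts lie in $[-2D,0]$. Round each slope to the net, and lower each intercept to the grid by an amount between $\gamma D$ and $2\gamma D$. Their maximum $g\in\mathcal N$ satisfies

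$$g\le f\text{ on the ball of radius }D,\qquad C(f)-C(g)\le\varepsilon. \tag{11}$$

**One round.** Let $\xi$ be a probability vector on the edges, and write $\xi(\psi)=\sum_i\xi_i\psi(i)$. We construct $n=O(\eta^{-3}dr\log(1/\gamma))$ groups $\chi_j$, with sum $\chi$, such that

$$\chi\le1,\qquad \xi(1-\chi)\le9\eta,\qquad \sum_jJ(\chi_j,f)\le(2+\eta)\varepsilon\ \text{ for every charge }f. \tag{12}$$

Take an optimal solution of the convex program. Draw $a_1,\dots,a_n$ independently with probabilities $\pi_a=\frac12(\xi(\phi_a)+z_a/r)$. Put $\tau_j=\phi_{a_j}/(n\pi_{a_j})$ and $\sigma=\sum_j\tau_j$. Then

$$\tau_j\le2r/n,\qquad \xi(\tau_j)\le2/n,\qquad \mathbb E\sigma(i)=1,\qquad \operatorname{Var}\sigma(i)\le2r/n.$$

For $n\ge2r/\eta^2$, it follows that $\xi((1-\sigma)_+)\le3\eta$ with probability at least $2/3$.

Set $\zeta=\varepsilon/(\eta n)$. For fixed $g\in\mathcal N$, the variables $\min(J(\tau_j,g),\zeta)$ are independent and lie in $[0,\zeta]$. Their means sum to at most $\varepsilon$, by (3) and Lemma 1. By Chernoff's bound, their sum exceeds $(1+\eta)\varepsilon$ with probability at most $e^{-\eta^3n/3}$. Choose $n$ so that the union bound over $\mathcal N$ is at most $1/6$. With probability at least $1/2$, all these bounds hold together with the bound on $\xi((1-\sigma)_+)$.

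Fix such a sample, and let $\tilde\tau_j=\tau_j/\max(1,\sigma)$. For $f$ and $g$ as in (11), equation (2) gives

$$J(\tilde\tau_j,f)\le J(\tau_j,g)+\sum_im_i\tilde\tau_j(i)(f-g)(x_i).$$

Since $\sum_j\tilde\tau_j\le1$, every charge satisfies

$$\sum_j\min\big(J(\tilde\tau_j,f),\zeta\big)\le(2+\eta)\varepsilon.$$

The groups whose errors exceed $\zeta$ may depend on $f$. To remove this dependence, write $\min(u,\zeta)=\min_{0\le w\le1}(wu+(1-w)\zeta)$ and apply minimax. There is a single $w\in[0,1]^n$ with

$$\sum_jw_jJ(\tilde\tau_j,f)+\zeta\sum_j(1-w_j)\le(2+\eta)\varepsilon\quad\text{for every }f.$$

In particular, $\sum_j(1-w_j)\le3\eta n$. Taking $\chi_j=w_j\tilde\tau_j$ loses at most a further $6\eta$ of coverage under $\xi$. This proves (12).

**Combining the rounds.** Run $T=\lceil\eta^{-1}\ln(1/\gamma)\rceil$ rounds. Let $u_i$ be the sum of $1-\chi(i)$ over the completed rounds. In the next round use $\xi_i$ proportional to $m_i2^{\lceil u_i\rceil}$.

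Since $2^z\le1+z$ on $[0,1]$, each round multiplies $\sum_im_i2^{u_i}$ by at most $1+18\eta$. At the end, the edges with $u_i>28\eta T$ have total weight at most

$$e^{18\eta T}\,2^{-28\eta T}\le e^{-\eta T}\le\gamma.$$

Remove these edges from all groups, and place them in one new group. Every other edge has total coverage at least $(1-28\eta)T$. Divide its shares by that coverage. By (2) and (12), the resulting summary has uniform error at most

$$\frac{2+\eta}{1-28\eta}\,\varepsilon+\gamma D.$$

It has at most $nT+1$ groups. Replacing $\eta$ and $\gamma$ by small constant multiples gives the stated bounds.

**Running time.** The set $\mathcal N$ is used only in the analysis. After checking $\xi((1-\sigma)_+)\le3\eta$, the algorithm minimizes

$$\sup_f\sum_jw_jJ(\tilde\tau_j,f)\quad\text{subject to }w\in[0,1]^n,\ \ \sum_j(1-w_j)\le3\eta n.$$

Only the values of $f$ at the $h$ costs and $n$ means matter. Numbers $f_p$ at these points extend to a charge exactly when there are vectors $b_p$ in the dual unit ball with $f_{p'}\ge f_p+\langle b_p,p'-p\rangle$ for all $p,p'$. The supremum is thus a linear program. Dualizing it makes the minimization over $w$ a linear program as well.

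Try each round $O(\log(T+1))$ times, and keep the best trial that passes the check. All rounds then succeed with probability at least $2/3$. The ceilings in the definition of $\xi$ keep bit lengths polynomial. □

**Building to a tolerance.** Given $0<\varepsilon\le D$, let $r^*$ be the fewest groups in any summary with uniform error at most $\varepsilon$. Then $A(r^*)\le\varepsilon$. Run Theorem 6 for each $r\le h$, with parameters $\eta/2$ and $\eta\varepsilon/(2D)$. Compute each uniform error by the linear program above, and keep the smallest summary with error at most $(2+\eta)\varepsilon$. With probability at least $2/3$, it has

$$O\big(\eta^{-4}\,d\log^2(2D/(\eta\varepsilon))\big)\cdot r^*$$

groups. The running time is polynomial even when $d$ is part of the input.

## 6. Route with the summaries

Replace each chain $e$ of a network by a shortcut, keeping the terminals and all parallel shortcuts. Suppose the chain has $h_e$ equally weighted edges and a summary of uniform error at most $\varepsilon_e$. Under a nonnegative charge $f$, give the shortcut cost $h_e\widehat C_e(f)$. This takes one evaluation of $f$ per group.

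Summary costs never exceed exact costs. A route of least summary cost therefore has summary cost at most the true optimum. Its exact cost exceeds that optimum by at most $\sum_eh_e\varepsilon_e$, summed over its shortcuts. This is the certificate of [1], now valid for all such charges.

Two quantitative questions remain open. For $c\ge3$, Corollary 5 determines $\vartheta(c)-1$ only within a factor of two. The power of $1/\gamma$ in Theorem 2 has not been optimized, and no lower bound is proved for that dependence.

**Related work.** Landers [1] gives the size-and-mean shortcuts, the monotonicity of group error, and the optimal consecutive grouping for scalar floors. In channel quantization, Kurkoski and Yagi [2] optimize one objective, mutual information, for binary inputs. Kartowsky and Tal [3] find its optimal worst-case rate for larger inputs, and note that they know no efficient optimal quantizer there. Van Rooyen and Williamson [4] formulate task-independent features through Le Cam deficiency. Harbuzova, Ordentlich and Polyanskiy [5] bound the price of a common codebook for quadratic distortions. The results here compare one fixed grouping with the best adapted groupings on each instance, over all convex 1-Lipschitz charges.

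Several tools are borrowed. Programs that express data as averages of themselves appear in nonnegative matrix factorization [6]. The step leading to (5) is a finite case of barycentric transport duality [7]. Sampling an intermediate state is Wyner's soft-covering idea [8], and Lemma 3 is a probabilistic analogue of ball growing [9]. The lower bound combines random Cayley graphs [10] with a rectangle argument of the kind used in communication complexity. The rounds in Theorem 6 use multiplicative weights [11].

[1] J. R. Landers. Compact Road Shortcuts with Guaranteed Error. November 2026.

[2] B. M. Kurkoski and H. Yagi. Quantization of Binary-Input Discrete Memoryless Channels. *IEEE Trans. Inf. Theory* 60(8), 2014.

[3] A. Kartowsky and I. Tal. Greedy-Merge Degrading has Optimal Power-Law. arXiv:1701.02119.

[4] B. van Rooyen and R. C. Williamson. Le Cam meets LeCun: Deficiency and Generic Feature Learning. arXiv:1402.4884.

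[5] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy. Price of Metric Universality in Vector Quantization Is at Most 0.11 Bit. arXiv:2602.05790.

[6] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp. Factoring Nonnegative Matrices with Linear Programs. arXiv:1206.1270.

[7] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich Duality for General Transport Costs and Applications. arXiv:1412.7480.

[8] A. D. Wyner. The Common Information of Two Dependent Random Variables. *IEEE Trans. Inf. Theory* 21(2), 1975.

[9] B. Awerbuch. Complexity of Network Synchronization. *J. ACM* 32(4), 1985.

[10] N. Alon and Y. Roichman. Random Cayley Graphs and Expanders. *Random Structures & Algorithms* 5(2), 1994.

[11] Y. Freund and R. E. Schapire. Adaptive Game Playing Using Multiplicative Weights. *Games and Economic Behavior* 29, 1999.
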